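\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Limits of Many-Body Quantum Feedback:\\ Local on Noisy Chains, Uncomputable on the Square Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergent bounds on the performance of quantum feedback work with the full density matrix, which confines them to a few particles. We study lattices of arbitrary size, with a finite horizon, a product initial state, and a cost that is a sum of local expectation values. The controller reads every detector and drives every field without delay. Consider a chain with bounded nearest-neighbor couplings, arbitrary detectors on its sites and photon counters on its bonds, in which every site and bond depolarizes at some positive rate. We prove that its optimal cost per site agrees within $O(L^{-1/3})$ with that of isolated cells of about $L$ sites, uniformly in the length of the chain. For bounded local data, the optimum can therefore be bracketed to any fixed accuracy in linear time. Controllers that never communicate between cells are optimal up to the same error. Neither weak coupling nor a short horizon is required, although the constant is exponential in the horizon and the inverse noise rate. On the square lattice these conclusions fail. For translation-invariant systems with a fixed horizon, a fixed small or zero noise rate, and a local dimension that is part of the input, no algorithm distinguishes an optimal cost of $1/2$ per site on all lattices from a cost close to zero on all large ones.
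\end{abstract}

\begin{IEEEkeywords}
Quantum Information \& Control, Stochastic Optimal Control, Quantum Filtering, Many-Body Systems, Decentralized Control
\end{IEEEkeywords}

\section{Introduction}
When a feedback-controlled quantum device misses its target, one would like to know whether a better controller exists. Holtorf, Sch\"afer, Arnold, Rackauckas, and Edelman~\cite{holtorf} address this question with a sum-of-squares hierarchy of lower bounds on the optimal cost, and prove that it converges when the value function is smooth. Its variables are the entries of the density matrix, so already the first level has exponential size in the number of particles. Convergence rates for related hierarchies~\cite{schlosser} concern a fixed state space, and analytic fidelity bounds such as~\cite{oconnor} do not approximate the optimum to a prescribed accuracy. In this paper we ask whether the limits of feedback can be determined for interacting systems of arbitrary size.

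Without feedback this is easy. By the Lieb--Robinson bound~\cite{lr}, a local observable at a fixed time depends only on nearby fields, so a lattice of any dimension can be optimized block by block. With feedback, a field may depend on the record of a distant detector, and that record can matter, because measurements create long-range conditional correlations in constant time~\cite{piroli,bao,zhu}. Near-optimality of local controllers is known in classical control for linear-quadratic problems~\cite{shin,zhou} and for fully observed networks with weak interactions~\cite{zhang}. These results do not cover nonlinear filters, which can undergo phase transitions~\cite{rvh}. We are not aware of an earlier method that approximates the optimal feedback cost of general interacting quantum chains with an error per site independent of their length.

We give two results for finite horizons, product initial states, and local linear costs. Theorem~\ref{thm:chain} concerns chains with bounded couplings, no homodyne detectors on the bonds, and depolarizing noise of any positive rate on sites and bonds. It shows that cutting the chain into cells of about $L$ sites changes the optimal cost per site by $O(L^{-1/3})$. Bounds for small systems, including those of~\cite{holtorf}, thus become bounds for chains of any length. Theorem~\ref{thm:plane} shows that on the square lattice the optimal cost per site of large translation-invariant systems of unrestricted local dimension is uncomputable, with weak noise or none. Earlier undecidability results for classical and quantum partially observed control~\cite{madani,barry} rely on an unbounded horizon. Ours holds at a fixed one.

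The idea behind the first result is that a noisy chain sometimes cuts itself, without the controller noticing. If we force one additional cut at a random position among $w$ candidates, the law of the experiment changes by a divergence of order only $1/w$. This is small enough to be overcome by concentration of the cost over the resulting independent pieces. The argument is a relative of Landau's, in which the entropy of the position of a domain wall outweighs its finite energy~\cite{landau}. The second result uses the parity measurements that produce long-range conditional order in two dimensions~\cite{rvh,abbe,zhu}, together with an undecidable tiling problem~\cite{kari}, a device familiar from~\cite{cubitt}.

Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the control problem. Section~\ref{sec:chain} treats chains and Section~\ref{sec:plane} the square lattice. Section~\ref{sec:ext} gives extensions, Section~\ref{sec:examples} tests the hypotheses on two examples, and Section~\ref{sec:conclusion} concludes.

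\section{Notation}\label{sec:notation}
\textbf{Linear algebra} -- We write $A^*$ for the adjoint, $\|A\|$ for the operator norm, and $\Ad_A$ for the map $\rho\mapsto A\rho A^*$. Complete positivity is abbreviated CP. An instrument is a family of CP maps whose sum preserves the trace.

\textbf{Lattices} -- Each site of a finite graph carries $\mathbb{C}^n$, $n\ge2$. A \emph{term} $v$ is a site or a bond. The channel $\mathcal{D}_v$ discards the sites of $v$ and replaces them by the maximally mixed state.

\textbf{Probability} -- Poisson processes live on $[0,T]$. Distinct noise processes are independent and are hidden from the controller.

\section{Quantum stochastic optimal control on a lattice}\label{sec:problem}
Let $G$ be a graph with $N$ sites. Each term $v$ has a Hamiltonian $H_v(u_v)$ that is affine in its own drives $u_v\in[-1,1]^K$, and finitely many jump operators $\sigma_l$, $l\in J_v$. All of these act on the sites of $v$. The Lindbladian is
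\begin{multline*}
\mathcal{L}(u)\rho=\sum_v\Big(A_v(u_v)\rho+\rho A_v(u_v)^*\\
+\sum_{l\in J_v}\sigma_l\rho\sigma_l^*+\gamma(\mathcal{D}_v\rho-\rho)\Big),
\end{multline*}
where $A_v(u_v)=-iH_v(u_v)-\frac12\sum_{l\in J_v}\sigma_l^*\sigma_l$. Each jump operator is unobserved, monitored by homodyne detection, or monitored by photon counting. An inefficient detector is modeled by splitting its operator into an observed and an unobserved multiple. The depolarizing noise is unobserved.

We use the linear form of the filtering equation~\cite{belavkin,wm}. Under a reference measure $\mathbb{Q}$, the homodyne records are Brownian motions and the counting records are unit-rate Poisson processes, all independent. Let $z^l$ be the $l$th record, compensated in the counting case. Then
\begin{equation}
\mathrm{d}\tilde\rho_t=\mathcal{L}(u_t)\tilde\rho_t\dd t+\sum_{l\ \mathrm{observed}}\mathcal{M}_l\tilde\rho_{t-}\dd z^l_t,\tag{QFE}\label{eq:qfe}
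\end{equation}
with $\mathcal{M}_l\rho=\sigma_l\rho+\rho\sigma_l^*$ for homodyne detection and $\mathcal{M}_l\rho=\sigma_l\rho\sigma_l^*-\rho$ for counting. The physical law of the records has density $\tr\tilde\rho_T$ with respect to $\mathbb{Q}$, and the conditional state is $\rho_t=\tilde\rho_t/\tr\tilde\rho_t$. The optimal cost is
\begin{equation}
V(G)=\inf_u\,\E\sum_v\Big[\int_0^T\!\tr(\ell_v\rho_t)\dd t+\tr(m_v\rho_T)\Big],\label{eq:ocp}
\end{equation}
where $u$ is any process that is predictable with respect to \emph{all} records. We put $J^*=V(G)/N$. For a set of sites $c$, $V(c)$ denotes the optimal cost of the isolated system that keeps only the terms contained in $c$.

\begin{assumption}\label{as:init}
The initial state is a known product state, pure or mixed.
\end{assumption}
\begin{assumption}\label{as:cost}
The operators $\ell_v,m_v$ are positive semidefinite, act on $v$, and satisfy $T\|\ell_v\|+\|m_v\|\le1$.
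\end{assumption}
\begin{assumption}\label{as:bond}
There is $g>0$ with $\|A_e(u_e)\|\le g$ for all bonds $e$ and all drives. Homodyne detectors are attached to sites only.
\end{assumption}
\begin{assumption}\label{as:noise}
The noise rate $\gamma$ is positive.
\end{assumption}

After a shift and a rescaling, Assumption~\ref{as:cost} covers local infidelities and the energy of any nearest-neighbor Hamiltonian, and hence preparation, stabilization, and cooling. We impose no bound on the drives or the measurements at the sites.

Call a controller \emph{digital} if, on some finite time grid, it holds its drives constant on each interval and reads from each detector only a finite-valued function of that detector's record on each completed interval. The following standard discretization lets us work with such controllers.

\begin{lemma}\label{lem:digital}
Digital controllers give the same infimum in \eqref{eq:ocp}. For rational data, $V(G)$ is computable to any accuracy, in a number of arithmetic operations that depends only on the accuracy and on bounds for $N,n,K,T,\gamma$ and the number and norms of the local operators.
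\end{lemma}
\begin{proof}
Append $\int_0^t\sum_v\tr(\ell_v\tilde\rho_s)\dd s$ to $\tilde\rho_t$. The resulting vector solves $\mathrm{d}x=F(u)x\dd t+\sum_lF_lx\dd z^l$ with $F$ affine, and the cost is a linear function of $\E_{\mathbb{Q}}x_T$. Below, norms are in $L^2(\mathbb{Q})$ and $C$ denotes constants computable from the stated bounds. Gronwall's inequality gives $\|x_t\|\le C$ and $\|x_t-x_s\|\le C|t-s|^{1/2}$ for every $u$.

For $h=T/k$ and adapted drives $\bar u_j$, consider
\[
y_{j+1}=y_j+hF(\bar u_j)y_j+\sum_lF_ly_j\,(z^l_{jh+h}-z^l_{jh})
\]
with $y_0=x_0$. Suppose either that $u=\bar u_j$ on $(jh,jh+h]$ for all $j$, or that $\bar u_0=0$ and $\bar u_j$ is the mean of $u$ on $(jh-h,jh]$ for $j\ge1$. In both cases the integral of $F(u_t)x_t$ over the interval in question is $hF(\bar u_j)x_{jh}$ up to $Ch^{3/2}$. By It\^o's isometry, $x_{jh}$ then satisfies the summed recursion up to $C\sqrt h$. The discrete Gronwall inequality yields $\|x_T-y_k\|\le C\sqrt h$. The two cases together show that $V(G)$ is within $C\sqrt h$ of the optimal value of the recursion.

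Now round the drives to a grid of mesh $\sqrt h$. Replace each increment of $z^l$ by its conditional mean on a finite partition, with $L^2$ error at most $h$. The same estimates show that $y_k$ changes by at most $C\sqrt h$. Future increments are independent of the past, so the resulting problem is solved by backward induction on a finite tree. Its optimal strategy is a digital controller with cost at most $V(G)+C\sqrt h$.
\end{proof}

\section{A local bounding approach for chains}\label{sec:chain}
In this section $G$ is a path and Assumptions~\ref{as:init}--\ref{as:noise} hold. Fix an integer $1\le L\le N$ and partition $G$ into $M$ intervals, called \emph{cells}, with lengths in $[L,2L)$. Define
\begin{gather}
\lambda=\gamma+n^4g^2/\gamma,\qquad \mu=\lambda+\gamma,\nonumber\\
\kappa=\max\Big\{e^{2n^2\mu^2T/\gamma},\frac1{\gamma T}\Big\},\qquad\delta=(\kappa/L)^{1/3}.\label{eq:constants}
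\end{gather}
We will show that $V(G)$ and $\sum_cV(c)$ differ by at most $14\delta N$, by comparing both with the optimal costs of blocks whose surroundings are adversarial. Costs per site lie in $[0,2]$, so we may assume $\delta\le1/3$ until the statement of Theorem~\ref{thm:chain}.

The first step is that a noisy bond acts only at isolated random times. Related decompositions underlie percolation arguments for strongly noisy dynamics~\cite{trivedi}. Here the rate $\lambda$ may be arbitrarily large.

\begin{lemma}\label{lem:bond}
The contribution of a bond $e$, including its noise and its counters, can be realized by applying a two-site instrument, depending on the current $u_e$, at the events of a hidden Poisson process of rate $\lambda$.
\end{lemma}
\begin{proof}
Write $A=A_e(u_e)$ and $\alpha=\gamma/(n^4g^2)$. Between clicks the bond contributes the generator
\[
\mathcal{K}\rho=A\rho+\rho A^*+\mathcal{U}\rho+\gamma(\mathcal{D}_e\rho-\rho),
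\]
where $\mathcal{U}$ is the sum of $\Ad_{\sigma_l}$ over its unobserved operators. For every Hilbert--Schmidt orthonormal basis $(B_j)$ we have $\mathcal{D}_e=n^{-2}\sum_j\Ad_{B_j}$. Take a basis with $A$ in the span of $B_1$. As $\tr(A^*A)\le n^2g^2$, the map $\gamma\mathcal{D}_e-\alpha\Ad_A$ is CP. Hence so is
\[
\mathcal{K}+\lambda\,\id=\alpha\Ad_{A+\mathbf{1}/\alpha}+(\gamma\mathcal{D}_e-\alpha\Ad_A)+\mathcal{U}.
\]
Assign $\id+\mathcal{K}/\lambda$ to the outcome ``no click'' and $\Ad_{\sigma_l}/\lambda$ to a click of counter $l$. These maps form an instrument. Applied at rate $\lambda$, it gives the generator $\mathcal{K}$ between clicks and the density $\Ad_{\sigma_l}$ at clicks.
\end{proof}

Put $w=\lceil\delta L\rceil$. Since $\delta L=\kappa/\delta^2\ge9$,
\begin{equation}
\kappa/w\le\delta^2,\qquad4w+5<5\delta L,\qquad2w+3\le L.\label{eq:w}
\end{equation}
For $1\le a\le w$, the \emph{block} $I_{c,a}$ is the cell $c$ with $a$ sites removed at each end. The \emph{core} of $c$ is the cell with $w+1$ sites removed at each end. At most $(4w+5)M$ terms are not contained in a core.

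We next turn the cost of a core into a measurement outcome. For each term $v$ in the core, realize the noise by applying $\mathcal{D}_v$ at rate $\gamma$, and measure $\ell_v$ just before each application. This disturbs nothing, because $\mathcal{D}_v$ discards the measured sites. At time $T$, measure the sum of the $m_v$ over the core. Let $X_c\ge0$ be this last outcome plus $1/\gamma$ times the sum of the earlier ones. The controller sees none of them. By the compensation formula for Poisson processes, $\E X_c$ is the expected cost of the core.

A core has fewer than $4L$ terms, and $X_c\le\sum_v(\|m_v\|+\|\ell_v\|P_v/\gamma)$ with independent Poisson variables $P_v$ of mean $\gamma T$. This bound has mean at most $4L$ and variance at most $4L/(\gamma T)\le4L^2$. Thus, whatever the controller and the surroundings of the core do,
\begin{equation}
\E X_c\le4L,\qquad\E X_c^2\le20L^2.\label{eq:moments}
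\end{equation}

It remains to describe the surroundings of a block $I$. A \emph{schedule} $\tau$ is a finite set of pairs, each consisting of a time and one of the two end sites of $I$. A \emph{comb} for a schedule of size $k$ is a sequence of $k$ channels. Each acts at its scheduled time on the scheduled site and on a private memory, which starts uncorrelated with everything else and is finally discarded. We use the following facts from~\cite{gw,cdp}.
\begin{enumerate}
\item[(C1)] A comb enters the outcome probabilities of any experiment only through its Choi operator on $(\mathbb{C}^n)^{\otimes2k}$, and it does so linearly.
\item[(C2)] The set $\mathcal{C}_k$ of these Choi operators is the intersection of the positive semidefinite cone with an affine subspace on which the trace equals $n^k$.
\item[(C3)] The comb that completely depolarizes the site at every step has Choi operator $n^{-k}\mathbf{1}$.
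\end{enumerate}

\begin{definition}
An \emph{environment} of $I=I_{c,a}$ is a measurable map $\beta:\tau\mapsto\beta(\tau)\in\mathcal{C}_{|\tau|}$. The system $(I,\beta)$ keeps the terms contained in $I$, except for the single-site noise at its two end sites. In place of that noise, a hidden schedule $\tau$ is drawn from Poisson processes of rate $\mu$ at the two ends, and $\beta(\tau)$ is applied. We set
\[
W(I)=\inf_\pi\sup_\beta\E^{\pi,\beta}X_c,\qquad W_c=\min_{1\le a\le w}W(I_{c,a}),
\]
where $\pi$ ranges over finite mixtures of digital controllers that read and drive only $I$.
\end{definition}

Note that $0\le W_c\le4L$, and that $W_c$ depends only on the terms inside $c$.

\begin{lemma}\label{lem:upper}
There is a digital controller with cost at most $\sum_cW_c+5\delta LM$ in which the drives of each cell depend only on the records of that cell, and the drives between cells vanish.
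\end{lemma}
\begin{proof}
In each cell take a block attaining $W_c$ and a mixture $\pi$ that is within $\epsilon$ of its infimum. Run these controllers independently and set all other drives to zero.

Fix one of the blocks. By Lemma~\ref{lem:bond}, the rest of the chain touches it only at the events of the two bonds that leave it. Merged with the noise events at its end sites, these form a schedule of rate $\lambda+\gamma=\mu$ at each end. Given the schedule, the rest of the chain and its controllers act as a comb: they start uncorrelated with the block and read none of its records. Hence $\E X_c\le W_c+\epsilon$.

The terms outside the cores cost at most $(4w+5)M$. By \eqref{eq:w}, the total is below the stated bound for small $\epsilon$. Some deterministic choice from the mixtures does at least as well as their average.
\end{proof}

The converse must hold for controllers that use all records. We prepare it with three lemmas.

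\begin{lemma}\label{lem:minimax}
Each block $I=I_{c,a}$ has an environment $\beta_I$ in which $\E X_c\ge W_c$ for every digital controller of $I$.
\end{lemma}
\begin{proof}
By (C2), the restrictions of environments to $\{|\tau|=k\}$ form a convex, weak-$*$ compact subset of an $L^\infty$ space. The set of environments is their product over $k$, so it is convex and compact. For fixed $\pi$, $\E[X_c\mid\tau]$ is a linear function of $\beta(\tau)$ with values in $[0,4L]$ on $\mathcal{C}_k$. The contribution of each $k$ to $\E^{\pi,\beta}X_c$ is therefore continuous in $\beta$, and the sum over $k$ converges uniformly. The expectation is also affine in $\pi$ and in $\beta$. The minimax theorem with one compact side~\cite{fan} gives $W(I)=\max_\beta\inf_\pi\E^{\pi,\beta}X_c$.
\end{proof}

\begin{lemma}\label{lem:product}
Suppose finitely many systems are independent, except that they share a digital controller. Let $Y_i\ge0$ be a bounded outcome of system $i$. Then
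\[
\E\prod_iY_i\le\prod_i\sup_{\pi_i}\E^{\pi_i}Y_i,
\]
where $\pi_i$ ranges over digital controllers of system $i$ alone.
\end{lemma}
\begin{proof}
This is the usual argument for parallel repetition with one prover. Fix the time grid, the readings, and the finitely many drive values that the controller uses for each system. For an open-loop drive sequence $u^i$ and a sequence of readings $y^i$, let $\phi_i(u^i,y^i)\ge0$ be the expectation of $Y_i$ times the indicator of these readings. A controller $u=\pi(y)$ achieves $\sum_y\prod_i\phi_i(u^i,y^i)$. With $k$ time steps, this is at most
\[
\max_{u_1}\sum_{y_1}\cdots\max_{u_k}\sum_{y_k}\prod_i\phi_i(u^i,y^i).
\]
Sums and maxima of a product of nonnegative functions of separate variables factorize. Working from right to left gives the product of the same expressions for the individual systems. Each of these is attained by a digital controller.
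\end{proof}

\begin{lemma}\label{lem:harmonic}
Let $f_1,\dots,f_w\ge0$ be independent, with $\E f_a=1$ and $\E f_a^2\le\kappa$. Then $\Lambda=(\kappa+\sum_af_a)/(\kappa+w)$ satisfies $\E\Lambda^{-1}\le1+\kappa/w$.
\end{lemma}
\begin{proof}
We use Bennett's comparison~\cite{bennett}. For $\theta>0$, let $q$ be the quadratic that agrees with $e^{-\theta x}$ at $0$, and to first order at $\kappa$. Its leading coefficient is positive by convexity. The interpolation remainder $e^{-\theta x}-q(x)$ is a negative multiple of $x(x-\kappa)^2$, so $e^{-\theta x}\le q(x)$ for $x\ge0$. If $B$ is Bernoulli with mean $1/\kappa$, then
\[
\E e^{-\theta f_a}\le\E q(f_a)\le\E q(\kappa B)=\E e^{-\theta\kappa B}.
\]
Multiply over $a$ and integrate against $e^{-\theta\kappa}\dd\theta$. For $S$ binomial with parameters $w$ and $1/\kappa$, this gives
\[
\E\frac1{\kappa+\sum_af_a}\le\frac1\kappa\,\E\frac1{1+S}\le\frac1{w+1}.\qedhere
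\]
\end{proof}

We come to the central estimate.

\begin{lemma}\label{lem:lower}
Every digital controller of the chain satisfies
\[
\E\exp\Big(-\frac{\delta}{4L}\sum_c(X_c-W_c)\Big)\le e^{9\delta^2M/4}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: finding the worst environments in the noise.} The \emph{layer} of a block $I=I_{c,a}$ consists of the two bonds leaving $I$ and the single-site noise at its two end sites. Different layers involve different terms, and none of these terms lies in a core. Realize the two bonds as in Lemma~\ref{lem:bond}. Let $\tau$ be the schedule of the single-site noise events, which has rate $\gamma$ at each end, and let $k=|\tau|$.

By (C2), $\beta_I(\tau)\preceq n^k\mathbf{1}$. For $k\ge1$, the operator
\[
\beta'_I(\tau)=\frac{n^{-k}\mathbf{1}-n^{-2k}\beta_I(\tau)}{1-n^{-2k}}
\]
is therefore positive semidefinite. It is an affine combination of elements of $\mathcal{C}_k$, so it lies in $\mathcal{C}_k$. Toss a hidden coin that shows heads with probability $n^{-2k}$. In place of the $k$ depolarizations, apply $\beta_I(\tau)$ on heads and $\beta'_I(\tau)$ on tails. Do this independently for all layers. By (C1) and (C3), the joint law of the records and the $X_c$ is unchanged.

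\emph{Step 2: forcing a cut.} Put $f_{c,a}=(n^2\mu/\gamma)^k$ if the coin shows heads and neither bond of the layer has an event. Otherwise put $f_{c,a}=0$. These variables are independent. Moreover,
\[
\E[f_{c,a}\mid\tau]=e^{-2\lambda T}(\mu/\gamma)^k.
\]
As $\lambda=\mu-\gamma$, this is the density of a schedule of rate $\mu$ with respect to one of rate $\gamma$. Thus $f_{c,a}$ is a probability density. Under it, the two bonds never act, the schedule has rate $\mu$, and the comb is $\beta_I(\tau)$. Also,
\[
\E f_{c,a}^2=\exp\big(2\mu T(n^2\mu/\gamma-1)\big)\le\kappa.
\]

\emph{Step 3: the cost of a cut chain.} Let $s=\delta/(2L)$ and $Y_c=e^{-s(X_c-W_c)}$. Since $X_c\ge0$, we always have $Y_c\le e^{2\delta}\le2$. In the system $(I,\beta_I)$, combine $e^{-x}\le1-x+x^2/2$ for $x\ge0$ with Lemma~\ref{lem:minimax} and \eqref{eq:moments}. For every digital controller of $I$ we obtain
\[
\E Y_c\le e^{sW_c}(1-sW_c+10s^2L^2)\le e^{5\delta^2/2}.
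\]
Choose a set $\mathcal{S}$ of cells and an index $a_c$ for each $c\in\mathcal{S}$. Weight the experiment by $\prod_{c\in\mathcal{S}}f_{c,a_c}$. All other layers keep their law, so averaging over their coins restores their depolarizing noise. The weighted experiment therefore consists of the systems $(I_{c,a_c},\beta_{I_{c,a_c}})$ and a remainder, and these share only the controller. Lemma~\ref{lem:product} gives
\begin{equation}
\E\Big[\prod_cY_c\prod_{c\in\mathcal{S}}f_{c,a_c}\Big]\le2^{M-|\mathcal{S}|}e^{5\delta^2|\mathcal{S}|/2}.\label{eq:cut}
\end{equation}

\emph{Step 4: averaging over the position of the cuts.} Let $\Lambda_c=(\kappa+\sum_af_{c,a})/(\kappa+w)$. Expand $\prod_c\Lambda_c$ and apply \eqref{eq:cut} to each summand. With \eqref{eq:w} this yields
\[
\E\prod_cY_c\Lambda_c\le\Big(\frac{2\kappa+we^{5\delta^2/2}}{\kappa+w}\Big)^M\le e^{7\delta^2M/2}.
\]
By independence and Lemma~\ref{lem:harmonic}, $\E\prod_c\Lambda_c^{-1}\le e^{\delta^2M}$. The Cauchy--Schwarz inequality now gives $\E\prod_cY_c^{1/2}\le e^{9\delta^2M/4}$, which is the claim.
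\end{proof}

\begin{theorem}\label{thm:chain}
Let a chain of $N$ sites satisfy Assumptions~\ref{as:init}--\ref{as:noise}. Partition it into cells with lengths in $[L,2L)$, and let $\delta=(\kappa/L)^{1/3}$, where $\kappa=\kappa(n,g,\gamma,T)$ is given by \eqref{eq:constants}.
\begin{enumerate}
\item[(a)] The isolated cells determine the optimum:
\[
\Big|J^*-\frac1N\sum_cV(c)\Big|\le14\delta.
\]
\item[(b)] Some digital controller without any communication between cells has cost per site at most $J^*+14\delta$.
\item[(c)] Suppose all $\ell_v=0$. For every digital controller and every event $\mathcal{E}$ of probability $p>0$ determined by the records, the expected cost per site conditioned on $\mathcal{E}$ is at least
\[
J^*-14\delta-\frac{4L}{\delta}\,\frac{\log(1/p)}N.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
All claims are trivial for $\delta>1/3$. Otherwise, Lemma~\ref{lem:lower} and Jensen's inequality give, for any event $\mathcal{E}$ of probability $p>0$,
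\begin{equation}
\E\Big[\sum_cX_c\Bigm|\mathcal{E}\Big]\ge\sum_cW_c-9\delta LM-\frac{4L}\delta\log\frac1p.\label{eq:jensen}
\end{equation}
Take $p=1$. The terms outside the cores have nonnegative cost, so Lemmas~\ref{lem:digital} and~\ref{lem:upper} yield
\begin{equation}
-9\delta LM\le V(G)-\sum_cW_c\le5\delta LM.\label{eq:sandwich}
\end{equation}
An isolated cell $c$ is itself a chain with one cell, and it has the same $W_c$. Applying \eqref{eq:sandwich} to it gives $-9\delta L\le V(c)-W_c\le5\delta L$. Sum over $c$, subtract from \eqref{eq:sandwich}, and use $LM\le N$ to obtain (a). Lemma~\ref{lem:upper} and the left inequality in \eqref{eq:sandwich} give (b). In case (c), $\E[X_c\mid\mathcal{E}]$ is the conditional terminal cost of the core. The claim follows from \eqref{eq:jensen} and the right inequality in \eqref{eq:sandwich}.
\end{proof}

Part (c) says that heralding does not circumvent the limit. Improving on $J^*$ by a fixed amount per site requires a success probability that is exponentially small in $N$.

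\begin{corollary}\label{cor:chain}
Under Assumptions~\ref{as:init}--\ref{as:noise}, any lower bounds $B_c\le V(c)$ certify
\[
J^*\ge\frac1N\sum_cB_c-14\delta.
\]
Fix $\epsilon,n,K,g,\gamma,T$ and bounds on the number and norms of the local operators. For rational data, an interval of length $\epsilon$ containing $J^*$ can be computed in $O(N)$ arithmetic operations. For a translation-invariant chain, the optimal cost per site $J^*_N$ has a limit $J^*_\infty$, with
\[
|J^*_\infty-J^*_L|\le14(\kappa/L)^{1/3}.
\]
This limit is computable from rational local data, with $n$ part of the input.
\end{corollary}
\begin{proof}
The first claim follows from (a). For the second, choose $L$ with $14\delta\le\epsilon/4$ and compute each $V(c)$ to within $\epsilon/4$ by Lemma~\ref{lem:digital}. Chains shorter than $L$ are solved directly. In the translation-invariant case, take all cells but one of length $L$. Then $\limsup_N|J_N^*-J_L^*|\le14\delta$ for every $L$, which proves convergence and the rate. Lemma~\ref{lem:digital} computes $J^*_L$.
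\end{proof}

\begin{remark}
The $B_c$ may come from the mixed-state hierarchy of~\cite{holtorf} whenever the cells meet its assumptions. Theorem~\ref{thm:chain} itself needs no regularity of a value function. It is a statement about scaling in $N$: for weak noise $\kappa$ is very large, and we do not claim that the constant is practical or that the exponent $1/3$ is optimal.
\end{remark}

\section{An obstruction in two dimensions}\label{sec:plane}
On the square lattice, isolating a block of side $L$ has probability exponentially small in $L$, which a choice among $L$ positions cannot offset. We now show that no other argument can replace this one.

A \emph{tile} $t$ assigns a color $t_i\in\{0,1,2,\dots\}$ to each of the four sides of a square, not all of them $0$. Let $\Theta$ be a finite, nonempty set of tiles. A \emph{patch} places tiles from $\Theta$ on a finite, nonempty set $S\subset\mathbb{Z}^2$ so that every side of nonzero color faces a side of the same color belonging to a tile in $S$. Whether a given $\Theta$ has a patch is undecidable. This is the finite tiling problem of Kari~\cite{kari}.

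We associate with $\Theta$ a system on the $R\times R$ grid, so $N=R^2$. Bits are added modulo two. A site consists of a qubit $q$ and a register whose basis states are the \emph{labels} $(t,a,r,b)$. Here $t\in\Theta$, the bit $a$ is a mark, $r\in\{0,1\}^4$ has one bit for each side, and $b$ is the target bit. Thus $n=128|\Theta|$.

\emph{Initial state.} Each site starts with $q=0$ and the uniform superposition of all labels that satisfy
\begin{equation}
\sum_{i:\,t_i\ne0}r_i=ab.\label{eq:check}
\end{equation}

\emph{Detectors.} For a bond $e=xy$, let $d_e$ be the sum of the two facing $r$-bits if the facing colors agree, and let $d_e=0$ otherwise. The jump operators of $e$ are the projectors onto the level sets of the \emph{report}
\[
(t_x,a_x,t_y,a_y,\ b_x+b_y,\ d_e).
\]
All are monitored by perfect photon counters.

\emph{Control and cost.} The only Hamiltonians are $u_x$ times the Pauli flip of $q_x$. The only costs are the terminal projectors $m_x$ onto $q_x\ne b_x$.

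This system is translation invariant, has a pure initial state, and satisfies Assumptions~\ref{as:init}--\ref{as:bond} with $g=1/2$. Its operators and initial density matrix are rational. Denote its optimal cost per site by $J^*_R$. A controller has \emph{range} $\varrho$ if each $u_x$ depends only on the records of bonds with an endpoint within $\ell^\infty$-distance $\varrho$ of $x$.

\begin{theorem}\label{thm:plane}
For every $\epsilon>0$ there are an integer $T$ and $\gamma_0>0$ such that the following holds for all $\gamma\in[0,\gamma_0]$ and all $\Theta$.
\begin{enumerate}
\item[(a)] If $\Theta$ has no patch, then $J_R^*=1/2$ for every $R$. If no patch fits in a square of side $2\varrho+3$, every controller of range $\varrho$ has cost $1/2$ per site.
\item[(b)] If $\Theta$ has a patch, then $\limsup_{R\to\infty}J_R^*\le\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
All operations commute with dephasing of the labels, and the cost is diagonal. We may therefore treat labels as classical random variables. The projectors of a bond sum to the identity, so the bond clicks at the events of an independent unit-rate Poisson process and announces its current report. A noise event replaces the labels and qubits that it touches by independent uniform ones. The drives do not influence the records.

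\emph{(a)} Let $Q$ be a subset of the grid in which no patch fits. Condition on all event times and on the tiles and marks of all labels that ever occur. The remaining bits are then uniform subject to \eqref{eq:check} for the initial labels.

Introduce an unknown bit $\zeta_{e,j}$ for each edge $e$ of $\mathbb{Z}^2$ and each color $j\ne0$. For each $x\in Q$, with initial tile $t$ and mark $a$, impose
\begin{equation}
\sum_{i:\,t_i\ne0}\zeta_{e(x,i),t_i}=a,\label{eq:gauge}
\end{equation}
where $e(x,i)$ is the edge on side $i$ of $x$. An unknown can occur only in the equations of the two endpoints of its edge. If the left sides for a nonempty set of sites summed to zero, the initial tiles on that set would form a patch. The left sides are thus linearly independent, and \eqref{eq:gauge} has a solution.

In every label ever held by a site $x\in Q$, flip $b$ and add $\zeta_{e(x,i),t_i}$ to each $r_i$ with $t_i\ne0$, where $t$ is the tile of that label. By \eqref{eq:gauge}, this preserves \eqref{eq:check} for the initial labels and hence the conditional law. It also preserves every report of a bond inside $Q$. Given these reports, the final value of $b_x$ is therefore a fair bit. If $u_x$ depends only on these reports, they and the event times determine the final state of $q_x$, so $x$ costs exactly $1/2$. Take for $Q$ the whole grid, or its intersection with the square of side $2\varrho+3$ centered at $x$.

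\emph{(b)} The controller uses only the first report of each bond, and only if it arrives by time $T_0=T-2$. It first recovers the initial target bits up to a common flip, and then determines that flip.

\emph{Step 1: relative values.} We adapt the minimum-weight decoding argument of~\cite{dennis}. Call a bond \emph{good} if its first click occurs by $T_0$ and before any noise event touches one of its endpoints. Otherwise call it bad. At most nine noise processes are involved, so a bond is bad with probability at most $p=e^{-T_0}+9\gamma T_0$, which we will make small. A bond shares processes with at most $32$ bonds, itself included. Any set of bonds thus contains a fraction $1/32$ whose states are independent. Hence at least half of $j$ given bonds are bad with probability at most $2^jp^{j/64}$.

A \emph{cut} is the set of bonds between the parts of a partition of the grid into two connected sets. Call $x$ \emph{exposed} if it lies in a part of size at most $N/2$ of a cut in which at least half of the bonds are bad. If the cut has $j$ bonds, this part has at most $j^2$ sites by the edge-isoperimetric inequality for the grid~\cite{bl}. So the cut passes within distance $j^2$ of $x$. Its dual edges form a path or a cycle, which leaves at most $100j^53^j$ possibilities. Therefore
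\[
\Pr(x\text{ exposed})\le\eta:=100\sum_{j\ge1}j^56^jp^{j/64},
\]
and $\eta\to0$ as $p\to0$.

Let $b$ denote the initial target bits. The controller chooses $\hat b$ to minimize the number of bonds $xy$ on which $\hat b_x+\hat b_y$ differs from the reported parity, counting a missing parity as $0$. We claim that $\hat b+b$ takes a single value $\xi$ on all unexposed sites. Suppose it differs at $x$ and $y$. The bonds across which it changes then contain a cut separating $x$ from $y$. On every good bond of this cut, $\hat b$ disagrees with the report. Flipping $\hat b$ on one part exchanges agreement and disagreement on the cut and changes nothing else. By minimality, at least half of the bonds of the cut are bad, so $x$ or $y$ is exposed.

\emph{Step 2: the common flip.} Fix a patch and prescribe the mark $1$ at one of its sites and $0$ at the others. Place $k$ translates of it in the interior of the grid, at mutual distance at least three, with $k\to\infty$ as $R\to\infty$. By the bonds of a translate we mean those of nonzero color. Each of its sites lies on such a bond.

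A translate is \emph{active} if all its bonds report by $T_0$ and show the prescribed tiles and marks. An active translate with marked site $x$ casts the vote $\hat b_x+\sum_ed_e$, summed over its bonds. It is \emph{genuine} if, in addition, all its bonds are good. For a genuine translate, summing \eqref{eq:check} over its sites gives $\sum_ed_e=b_x$. Its vote is thus $\xi$ unless $x$ is exposed.

The vote of an active translate that is not genuine contains an $r$-bit of a label created by noise. That bit is uniform and enters only one of the reports used. It has no effect on $\hat b$, on activity, or on exposure. Given everything except the $r$-bits of labels created by noise, these votes are independent fair coins.

Translates are genuine independently, with a probability $\alpha>0$ that does not depend on $R$. Being genuine means that the initial tiles and marks are as prescribed and that certain bonds are good. Goodness is increasing in the first event times of the noise processes and in the negatives of the first click times, whereas exposure is decreasing. These variables are independent of each other and of the initial labels. By Harris's inequality~\cite{harris}, an increasing and a decreasing event of independent variables are negatively correlated. A translate is therefore genuine with an exposed marked site with probability at most $\alpha\eta$.

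By Markov's inequality, fewer than $\alpha k/4$ translates are of this kind, except with probability $4\eta$. With probability $1-o(1)$, at least $3\alpha k/4$ translates are genuine and the fair coins have a margin below $\alpha k/4$. On these events the genuine votes favor $\xi$ by more than $\alpha k/4$, so the majority vote $\hat\xi$ equals $\xi$.

\emph{Step 3: actuation.} On $(T_0,T]$, set $u_x=\pi/4$ if $\hat b_x+\hat\xi=1$, which flips $q_x$. All other drives are zero. Site $x$ ends with $q_x=b_x$ unless $\hat\xi\ne\xi$, or $x$ is exposed, or noise touches $x$. The cost per site is at most $5\eta+5\gamma T+o(1)$. Choose $T$ large and then $\gamma_0$ small. Neither choice depends on $\Theta$.
\end{proof}

\begin{corollary}\label{cor:plane}
Fix $\epsilon\le1/4$, and fix $T$ and a rational $\gamma\in[0,\gamma_0]$ as in Theorem~\ref{thm:plane}. For the systems above:
\begin{enumerate}
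\item[(a)] No algorithm computes $\limsup_RJ_R^*$ to within $1/10$.
\item[(b)] Any sound system of finite, algorithmically checkable certificates for the claim $\limsup_RJ^*_R>\epsilon$ fails to certify some system with $J_R^*=1/2$ for all $R$.
\item[(c)] No computable function of $\Theta$ bounds the range needed to come within $1/8$ of $J_R^*$ for all large $R$.
\end{enumerate}
\end{corollary}
\begin{proof}
A counterexample to any claim would decide the finite tiling problem. For (a) this is immediate. For (b), search in parallel for a patch and for a certificate. For (c), with bound $\varrho$, a tile set that has a patch would have one in a square of side $2\varrho+3$.
\end{proof}

For $\gamma>0$ these systems satisfy all four assumptions. The contrast with Corollary~\ref{cor:chain} is thus due to the lattice alone.

\section{Extensions}\label{sec:ext}
\subsection{Strips}
Consider a strip of width $h$, with cells measured in columns. A block now has $2h$ end sites and $2h$ outgoing bonds. Schedules range over all end sites, and the definition of $f_{c,a}$ is unchanged. Its second moment is at most $e^{2hn^2\mu^2T/\gamma}$, which replaces the exponential in $\kappa$. There are at most $3h$ terms per column, and at most $h(6w+7)$ terms per cell lie outside the core. After division of all costs by $3h/2$, every estimate of Section~\ref{sec:chain} holds as written. Theorem~\ref{thm:chain}(a) and (b) follow with error $21\delta$ per site.

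\subsection{Discounted infinite horizon problems}
Let the cost on a chain be $\E\sum_v\int_0^\infty\omega e^{-\omega t}\tr(\ell_v\rho_t)\dd t$, with $\omega>0$ and $0\preceq\ell_v\preceq\mathbf{1}$. Truncation at $T$ lowers it by at most $2e^{-\omega T}$ per site. In $X_c$, give an outcome at time $t$ the weight $\omega e^{-\omega t}/\gamma$. The dominating variable of each term then has mean at most $1$ and variance at most $\omega/\gamma$, so $\omega/\gamma$ replaces $1/(\gamma T)$ in $\kappa$. Put $\chi=2n^2\mu^2/\gamma$ and $T=(\log L)/(\chi+3\omega)$. Once $e^{\chi T}\ge\omega/\gamma$, parts (a) and (b) of Theorem~\ref{thm:chain} hold with error $16L^{-\omega/(\chi+3\omega)}$.

\subsection{Purification}
Suppose the terminal cost of $v$ is $\min_j\tr(m_{v,j}\rho_T)$ for finitely many operators obeying Assumption~\ref{as:cost}. Treat the index $j$ as one more control, chosen at time $T$. This adds a step to the maximization in Lemma~\ref{lem:product} and leaves the proofs of Theorem~\ref{thm:chain}(a) and (b) otherwise intact. Part (a) passes to uniform limits of such costs, and so does (b) with arbitrarily small extra error. These limits include half the impurity of the reduced conditional state $\rho_v$, since
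\[
1-\tr\rho_v^2=\min_{\varsigma}\tr\big[\big((1+\tr\varsigma^2)\mathbf{1}-2\varsigma\big)\rho_v\big].
\]
Here $\varsigma$ ranges over states, and the operator paired with $\rho_v$ lies between $0$ and $2\cdot\mathbf{1}$.

\section{Examples}\label{sec:examples}
Corollary~\ref{cor:plane} lets the local dimension grow. The failure of locality in the plane already occurs with two qubits per site. In the system of Section~\ref{sec:plane}, keep only $b$ and $q$, and let bonds report $b_x+b_y$. Start one distinguished site with $b=0$ and all others in the uniform superposition. The decoder of Step 1, with $\hat\xi$ taken to be $\hat b$ at the distinguished site, has cost per site at most $2\eta+5\gamma T$ for every $R$. An isolated cell without that site is symmetric under flipping all $b$, so it costs exactly $1/2$ per site. For cells of any fixed size, the error of the cell approximation is therefore close to $1/2$ on large lattices.

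Nor can Assumption~\ref{as:noise} simply be dropped from Theorem~\ref{thm:chain}. Take a chain with $\gamma=0$, $T=2$, and the same qubits $b,q$, initial states, and cost. Add two qubits $p,z$ to each site, both initially $0$. In place of the bond counters, use the bond Hamiltonian given by the Pauli flip of $p_x$ times the projector onto $b_x\ne b_{x+1}$. Give each site drives of strength $\Gamma$ that flip $z$ and $q$, and two counters with operators $\sqrt\Gamma$ times the projectors onto $\{z=1,p=0\}$ and $\{z=1,p=1\}$.

The counters are inert while $z=0$, so at time $\pi/2$ each $p_x$ with $x<N$ equals $b_x+b_{x+1}$. The controller then flips every $z$, reads the first clicks, and sets every $q$. The readout takes a time of order $1/\Gamma$, so for fixed $N$ the cost tends to zero as $\Gamma\to\infty$. Cells without the distinguished site again cost $1/2$ per site. Here $n=16$ and $g=1$. Without noise, no error bound that vanishes as $L\to\infty$ can thus depend on $n$, $g$, and $T$ alone.

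\section{Conclusion}\label{sec:conclusion}
For finite horizons, product initial states, and local linear costs, the limits of feedback on a chain obeying Assumptions~\ref{as:bond} and~\ref{as:noise} are set by cells whose size does not depend on the length of the chain. They can be certified cell by cell, and communication between cells gains only $O(L^{-1/3})$ per site. On the square lattice, distant records can change the optimal cost per site by a constant, and no checkable family of bounds is complete for large translation-invariant systems of arbitrary local dimension. We leave open the optimal rate in $L$, noiseless chains with bounded site terms, and undiscounted steady-state costs.

\end{document}
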